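# FSFL: Nearly Optimal Upload Cost for Federated Aggregation When Most Clients Are Irrelevant

Claude

*Autonomous unpublished manuscript*

***Abstract*—CMFL proposed that clients compare their updates with feedback from the server and withhold those that are irrelevant. It left open how many uploads this can save. We study the question in a model where an $\alpha$ fraction of the clients share a target task and the rest follow arbitrary tasks. Each client holds $B$ samples, participates once and follows the protocol. Gradients have bounded directional second moments, and the server holds a small reference sample from the target. The goal is to estimate the target gradient in $\mathbb R^d$ to error $\varepsilon$. Write $\Gamma=B\varepsilon^2$. Suppose that $\Gamma$ is at least polylogarithmic, that $B$, $1/\alpha$ and $1/\varepsilon$ are at most a small power of $d$, and that polynomially many clients are examined. We prove that the optimal number of uploads is $\tilde\Theta(d/\Gamma+d/(\alpha\Gamma^2))$, whereas every server-side method and every norm threshold needs $\Omega(d/(\alpha\Gamma))$. The optimal protocol uses exhaustive search. We also give an efficient protocol, Feedback-Screened Federated Learning (FSFL). Once $B$ exceeds a polynomial in $1/\alpha$, $1/\varepsilon$ and $\log d$, FSFL trains convex models with $O(d/\Gamma)$ uploads, the same order as if every client were relevant.**

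## I. Introduction

In Federated Learning (FL), edge devices send model updates to a server over costly links [2]. Their data are not identically distributed, so many of these updates may be useless or harmful for the task being learned. A server can discard such updates on arrival, but by then they have been paid for.

Wang, Wang and Li proposed CMFL [1] to move this decision to the client. The server broadcasts the previous global update, and a client uploads only if its own update agrees with it. They argued that this feedback is essential, because the magnitude test of Gaia [3] cannot recognize relevance. Their experiments show large savings. Their theorem, however, requires the relevance threshold to vanish on average and gives no bound on the number of uploads. They state the minimization of that number as an open problem.

The difficulty is circular. Good feedback has to be learned from uploads, and uploads are cheap only after good feedback is available. We therefore ask whether a server that starts with almost no information can avoid paying for irrelevant clients, even when they are the vast majority and their tasks are arbitrary.

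In the model of Sec. II, the answer depends on one quantity. Let $\alpha$ be the fraction of relevant clients, $B$ the local sample size, and $\varepsilon$ the desired accuracy. Put $\Gamma=B\varepsilon^2$. If all clients were relevant, estimating a $d$-dimensional gradient would take about $d/\Gamma$ uploads. For $\Gamma$ at least polylogarithmic and $d$ large, we prove the following.

- **Without feedback, irrelevant clients are paid for in full.** Server-side methods and norm thresholds need $\Omega(d/(\alpha\Gamma))$ uploads, even with unlimited computation (Theorem 4).
- **With feedback, the optimum is $\tilde\Theta(d/\Gamma+d/(\alpha\Gamma^2))$** (Theorems 3 and 4). Up to logarithms, irrelevant clients stop costing uploads exactly when $\Gamma$ reaches $1/\alpha$.
- **An efficient protocol removes their cost once $\Gamma$ is about $1/\alpha^2$** (Theorem 1). It broadcasts polylogarithmically many vectors and extends to convex and smooth nonconvex training (Theorem 2).

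These conditions on $B$ depend only logarithmically on $d$. A client may therefore hold far too little data to estimate its own gradient and still decide correctly whether to upload it.

## II. Model and Background

This section defines the client population and the cost measure, and then reviews earlier work.

### A. Federated Learning with Irrelevant Clients

**Clients.** A *task* is a distribution $P$ over samples $z$. A client draws a task from a population $\mathcal D$ and then draws $B$ independent samples from that task. Clients are independent, and each is examined once.

Fix a model $\mathbf x\in\mathbb R^d$ and a loss $h$. Let $\mu_P=\mathbb E_P\nabla h(\mathbf x;z)$. The target task is $P^*$, and $\mu=\mu_{P^*}$. We call $P$ *relevant* if $\|\mu_P-\mu\|\le B^{-1/2}$.

**Assumptions.**

- **(A1)** For every task, including $P^*$, and every unit vector $v$, we have $\mathbb E_P\langle\nabla h(\mathbf x;z),v\rangle^2\le1$.
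- **(A2)** Relevant tasks have probability at least $\alpha$ under $\mathcal D$.

In particular, $\|\mu_P\|\le1$. Irrelevant tasks need not form clusters or be separated from the target. Clients do not know whether they are relevant.

**Reference sample.** The server holds $n_0$ samples from $P^*$, which tell it which task is wanted. In our protocols $n_0$ depends only polylogarithmically on $d$. Learning from these samples alone would take about $d/\varepsilon^2$ of them.

**Protocols.** The server sends each client a rule, which may depend on everything seen so far. The client applies the rule to its data and either stays silent or uploads. In our algorithms an upload is one vector and at most one scalar. In our lower bounds it may be the client's entire dataset. Broadcasts and silence are free, as in [1].

### B. Objectives

**Minimizing uploads.** We minimize the total number $\Phi$ of uploads, called accumulated communication rounds in [1].

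**Guaranteeing accuracy.** With probability at least $0.9$, a protocol must solve one of two problems.

- *Aggregation:* output $\hat\mu$ with $\|\hat\mu-\mu\|\le\varepsilon$.
- *Convex training:* output $\hat{\mathbf x}$ with $f(\hat{\mathbf x})-\min f\le\varepsilon$. Here $f=\mathbb E_{P^*}h(\cdot\,;z)$ is convex on a compact convex set of diameter at most 2, and $\mu(\mathbf x)\in\partial f(\mathbf x)$.

The objective is the target loss, since the purpose of excluding irrelevant clients is to keep them from shaping the model.

Throughout, $\alpha\le1/2$ and $\varepsilon\le1/6$ are known, and $\ell=\lceil\ln(dB/(\alpha\varepsilon))\rceil$. The notation $\tilde O$ hides powers of $\ell$. The letters $K,K_i$ denote sufficiently large absolute constants.

### C. Related Work

**Skipping uploads.** Gaia [3] and optimal client sampling [5] select updates by magnitude. LAG [4] skips updates that have changed little. These methods aim to reproduce the average over all clients.

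**Learning with a trusted sample.** Our reference sample follows the semi-verified model of Charikar, Steinhardt and Valiant [6]. Zeno [7] and FLTrust [8] use trusted data to score uploaded updates. Even et al. [9] select collaborators by gradient similarity. Kong et al. [10] and Jain et al. [11] learn regression tasks from heterogeneous batches, and [11] is closest to our setting. These works evaluate clients after collecting information from them. Theorem 4(c) applies to every protocol of that kind in our model.

**Robust filtering.** Spectral filters [12] give dimension-independent error against a minority of outliers, including in streams [13] and in convex optimization [14]. We borrow the trace-power potential with random directions from Diakonikolas et al. [15], [13]. We also use the split-batch covariance estimator of [10] and a noisy power method [16]. The new requirement is that the filter work when its directions consist almost entirely of noise.

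**Clustering and lower bounds.** Gaussian mixtures can be detected with fewer samples than are needed to estimate their means, and they exhibit an apparent computational gap [17], [18]. Our two upper bounds show a similar gap for arbitrary populations. Our hard instance resembles the spammer-hammer model [19]. The proof is in the spirit of query lower bounds for PCA [20] and uses a Lipschitz property familiar from randomized smoothing [21].

## III. Intuition and Challenges

This section is informal, and no proof depends on it.

### A. Intuition

Suppose that irrelevant clients have mean gradient zero and that $\|\mu\|\approx\varepsilon$. The average of $n$ unscreened updates is $\alpha\mu$ plus noise of norm $\sqrt{d/(Bn)}$. Its cosine with $\mu$ is about $\alpha\varepsilon\sqrt{Bn/d}$.

A client can measure its mean gradient along any one direction to precision $B^{-1/2}$. It can thus recognize its own relevance once this cosine exceeds $\Gamma^{-1/2}$, which takes $n\approx d/(\alpha^2\Gamma^2)$ uploads. At that point the feedback is still nearly orthogonal to $\mu$. It is a poor estimate of the gradient, but it is already a good test.

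### B. Challenges

**What if the average points the wrong way?** Irrelevant tasks can cancel $\alpha\mu$ exactly. They can also agree with the target in the tested direction and disagree elsewhere. We therefore use the covariance of the task means, to which every task contributes a positive semidefinite term.

**How can a filter work without estimating the covariance?** We have too few uploads to approximate this matrix, and it may have many large eigenvalues. We must show that one very noisy direction makes progress on all of the largest eigenvalues together.

## IV. Feedback-Screened Federated Learning

We first define the client-side test, then give the algorithm, and then prove its guarantees.

### A. Key Insight

**Splitting the local data.** Set
$$q=K_1\ell,\quad J=2K_2q\ell,\quad b=\lfloor B/(4J)\rfloor,\quad \sigma=b^{-1/2},\quad \tau=5\sigma\sqrt J,\quad R^2=2d/B .$$
A client divides its data into $2J$ parts of size $b$ and one part of size at least $B/2$. Call their mean gradients $g^{(1)},\dots,g^{(2J)}$ and $u$. Given the task, these vectors are independent, with mean $\mu_P$ and covariance at most $\sigma^2I$. Moreover, $\mathbb E\|u-\mu_P\|^2\le R^2$.

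**Screens.** A *test* is a unit vector $w$ together with a number $c$. It is *accurate* if $|c-\langle\mu,w\rangle|\le2\sigma$. A *screen* is a list of at most $J$ tests $(w_j,c_j)$, and it is accurate if all its tests are. A client *passes* if
$$|\langle g^{(j)},w_j\rangle-c_j|\le\tau\quad\text{for all }j. \tag{1}$$
Only passing clients upload. Given the task, passing is independent of $u$ and of the spare parts $g^{(J+1)},\dots,g^{(2J)}$.

Given $w$, the server obtains $c$ as the median of $r$ means, each over $b$ fresh reference samples. By the inequalities of Chebyshev and Hoeffding, the test is accurate except with probability $e^{-r/8}$.

**The screened population.** Let $a(P)$ be the probability that a client with task $P$ passes, and let $p=\mathbb E_{\mathcal D}\,a$. The task of a passing client has law $\nu=a\mathcal D/p$. Let $\bar\mu$ and $C$ be the mean and covariance of $\mu_P$ under $\nu$. Then $\operatorname{tr}C\le1$.

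**Lemma 1.**

*(a) Adding a test can only decrease $pC$ and $p^2C$ in the semidefinite order.*

*(b) For an accurate screen, $p\ge\alpha/2$, relevant tasks have $\nu$-probability at least $\alpha/(2p)$, and*
$$\|\bar\mu-\mu\|\le\sigma+\sqrt{2p\|C\|/\alpha}.$$

*(c) A client with $|\langle\mu_P,w\rangle-c|\ge2\tau$ passes the test $(w,c)$ with probability at most $1/25$.*

*Proof.* Write $\delta=(\mu_P-\mu_{P'})/\sqrt2$. For every $v$,
$$p\,v^\top Cv=\min_{t}\mathbb E_{\mathcal D}\big[a(P)(\langle\mu_P,v\rangle-t)^2\big],\qquad p^2C=\mathbb E_{\mathcal D\times\mathcal D}\big[a(P)a(P')\delta\delta^\top\big].$$
Both expressions are monotone in $a$, which proves (a).

A relevant client fails an accurate test with probability at most $\sigma^2/(\tau-3\sigma)^2\le1/(4J)$. This gives the first two claims of (b). Along the direction of $\mu-\bar\mu$, each relevant mean lies at least $\|\mu-\bar\mu\|-\sigma$ from $\bar\mu$. Hence $\|C\|\ge\frac{\alpha}{2p}(\|\mu-\bar\mu\|-\sigma)_+^2$, which gives the third claim. Part (c) is Chebyshev's inequality. □

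It therefore suffices to make $p\|C\|$ small. The reference values protect the relevant clients while we do so.

### B. The Algorithm

The algorithm has a parameter $\lambda\in[10^{-5}\alpha\varepsilon^2,1]$, and we assume $B\ge K\ell^4/\lambda$. Put
$$n=\big\lceil K_3J\,(q+\sigma^2(2+R^2))/\lambda^2\big\rceil .$$
The constants $K_2,K_3$ are fixed first. Since $\log_2n=O(\ell+\log q)$, we can then choose $K_1$, and finally $K$, so that
$$2^q\ge n,\qquad \sigma^2\le\lambda/(K_3J). \tag{2}$$

A *pair* consists of two fresh passing clients. Let $X$ be the difference of their vectors $u$, divided by $\sqrt2$. Define $Y$ in the same way from their vectors $g^{(J+1)}$. For a broadcast vector $v$, each client uploads $u$ and $\langle g^{(J+1)},v\rangle$. The server then knows $X$ and $\langle Y,v\rangle$.

**Algorithm 1: Feedback-Screened FL**

*Procedure* `Direction`

1. Collect $n$ pairs and set $v_0=n^{-1/2}\sum_i\zeta_iX_i$, with independent $\zeta_i\sim N(0,1)$.
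2. For $t=0,\dots,q-1$, broadcast $v_t$, collect $n$ new pairs, and set $v_{t+1}=\frac1n\sum_iX_i\langle Y_i,v_t\rangle$.
3. Return $w=v_q/\|v_q\|$, or any unit vector if $v_q=0$.

*Procedure* `BuildScreen`

1. Start with the empty screen.
2. Repeat $J$ times: call `Direction`, compute $c$ from $O(\ell)$ reference means, and append $(w,c)$.

*Procedure* `Aggregate`

1. Call `BuildScreen`.
2. Return the average of $u$ over $\lceil400(1+R^2)/\varepsilon^2\rceil$ fresh passing clients.

A protocol that plans $\Phi$ uploads aborts after examining $\lceil8\Phi/\alpha\rceil$ clients. While the screen is accurate, Lemma 1(b) and a Chernoff bound show that it aborts with probability at most $e^{-\Phi}$. We analyze the process without this cap and add $e^{-\Phi}$ to the failure probability.

### C. Convergence Guarantee

**Theorem 1 (Aggregation).** *Assume (A1), (A2) and $B\ge K\ell^4/(\alpha\varepsilon^2)$. Algorithm 1 with $\lambda=\alpha\varepsilon^2/32$ solves aggregation with*
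$$\Phi=O\Big(\frac d{B\varepsilon^2}\Big)+O\Big(\ell^7\,\frac{1+d/B^2}{\alpha^2\varepsilon^4}\Big).$$
*It examines $O(\Phi/\alpha)$ clients and uses $O(B\ell)$ reference samples. Each client receives $O(\ell^2)$ vectors, and the server spends $O(d)$ time per upload.*

**Theorem 2 (Training).** *Assume (A1) and (A2) at every model, and $B\ge K\ell^4/(\alpha\varepsilon^2)$. Let $\Phi'=\ell^7(1+d/B^2)/(\alpha^2\varepsilon^6)$. With $O(B\ell/\varepsilon^2)$ reference samples, screened SGD achieves the following.*

*(a) It solves convex training with $O(d/(B\varepsilon^2)+\Phi')$ uploads.*

*(b) Suppose instead that $f$ is 1-smooth on $\mathbb R^d$, $\mu=\nabla f$, and $f(\mathbf x_0)-\inf f\le1$. With probability $0.9$ it finds a point with $\|\nabla f\|\le\varepsilon$, using $O(d/(B\varepsilon^4)+\Phi')$ uploads.*

We make two remarks.

1. The first term of each bound is the usual cost with only relevant clients. It contains neither $\alpha$ nor a logarithm.
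2. The cost of learning the screen scales as $d/B^2$, while the cost of learning the model scales as $d/B$. This is why the former becomes negligible.

The proofs use the potential
$$\Psi=\operatorname{tr}\big[(p^2C)^{2q+2}\big]\le1,$$
which never increases, by Lemma 1(a).

**Lemma 2 (A noisy direction suffices).** *Suppose $\|C\|\ge\lambda$. Let $w$ be returned by* `Direction`*, and append $(w,c)$ for any value of $c$. The new potential satisfies $\mathbb E\Psi'\le\Psi/2$.*

*Proof.* Define $\Lambda\le1$ by $\Lambda^{2q}=\operatorname{tr}C^{2q+1}$. The sequence $\operatorname{tr}C^j$ is log-convex in $j$, and $\operatorname{tr}C\le1$. Therefore
$$\operatorname{tr}C^j\le\Lambda^{j-1}\quad(1\le j\le2q+1),\qquad \operatorname{tr}C^{2q+2}\ge\Lambda^{2q+1}. \tag{3}$$
Since $2^q\ge n\ge\lambda^{-2}$, we have $\Lambda\ge\lambda^{1+1/(2q)}\ge\lambda/2$. By (2) and the choice of $n$,
$$\gamma:=\frac{\sigma^2}{\Lambda}+\frac{q+\sigma^2(2+R^2)}{n\Lambda^2}\le\frac6{K_3J}.$$

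*Step 1: the noise of one iteration.* Write $X=\delta+\xi$ and $Y=\delta+\xi'$, where $\delta=(\mu_P-\mu_{P'})/\sqrt2$. Then $\|\delta\|^2\le2$ and $\mathbb E\delta\delta^\top=C$. Given the two tasks, $\xi$ and $\xi'$ are independent and centered, with covariance at most $\sigma^2I$, and $\mathbb E\|\xi\|^2\le R^2$.

Thus the errors $e_t=v_{t+1}-Cv_t$ are martingale differences. For every fixed $Q\succeq0$,
$$\mathbb E\,e_t^\top Qe_t\le\tfrac1n\,\mathbb E\big[(\delta^\top Q\delta+\xi^\top Q\xi)(\langle\delta,v_t\rangle^2+\sigma^2\|v_t\|^2)\big].$$
Put $U_t=\mathbb E\,v_t^\top Cv_t$ and $V_t=\sigma^2\mathbb E\|v_t\|^2$. Taking $Q=I$ gives
$$\mathbb E\|e_t\|^2\le(2+R^2)(U_t+V_t)/n. \tag{4}$$

Say that $Q$ has *size* $s$ if $\operatorname{tr}Q\le s$ and $\operatorname{tr}(CQ)\le s\Lambda$. Expand the product above for such a $Q$. The coefficient of $U_t/n$ is at most $(2+\sigma^2)s\le3s$. The coefficient of $V_t/n$ is at most $\operatorname{tr}(CQ)+\sigma^2\operatorname{tr}Q\le2s\Lambda$. Hence
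$$\mathbb E\,e_t^\top Qe_t\le s\Lambda^{2t+3}\rho_t,\qquad \rho_t:=\frac{3U_t+2\Lambda V_t}{n\Lambda^{2t+3}}. \tag{5}$$

*Step 2: the norm of $v_q$.* By (3), $C^j$ has size $\Lambda^{j-1}$ for $1\le j\le2q$. Also $\mathbb E\,v_0v_0^\top\preceq C+\sigma^2I$. Expanding $v_t=C^tv_0+\sum_{i<t}C^{t-1-i}e_i$ and applying (5) gives
$$\mathbb E\,v_t^\top C^jv_t\le\Lambda^{2t+j}\Big(2+\sum_{i<t}\rho_i\Big)\qquad(t<q,\ j\in\{1,2\}). \tag{6}$$

Let $y_t=V_t/\Lambda^{2t+1}$. We prove by induction on $t\le q$ that
$$y_t\le6\gamma+\gamma2^{-t}n\Lambda,\qquad \rho_i\le\frac{15}{n\Lambda^2}+2\gamma2^{-i}\quad(i<t).$$
The base case holds because $y_0\le\sigma^2(1+R^2)/\Lambda\le\gamma n\Lambda$.

Assume the claim for some $t<q$. Then $\sum_{i<t}\rho_i\le19\gamma\le1$, so (6) gives $U_t\le3\Lambda^{2t+1}$ and $\mathbb E\|Cv_t\|^2\le3\Lambda^{2t+2}$. By (4) and (5),
$$y_{t+1}\le3\gamma+\gamma y_t,\qquad \rho_t\le\frac9{n\Lambda^2}+\frac{2y_t}{n\Lambda}.$$
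Since $\gamma\le1/2$, these inequalities complete the induction. Using $2^q\ge n$, we conclude that
$$\sum_{t<q}\rho_t\le19\gamma,\qquad \sigma^2\mathbb E\|v_q\|^2\le7\gamma\Lambda^{2q+1}. \tag{7}$$

*Step 3: far pairs are separated.* Fix two tasks with scaled difference $\delta_0$, and let $S=\delta_0^\top C^{2q+1}\delta_0$. Call them *far* if $S\ge\frac14\operatorname{tr}C^{2q+2}$. In that case $S\ge\Lambda^{2q+1}/4$ by (3). The sequence $\delta_0^\top(C/\Lambda)^j\delta_0$ is convex in $j$, so comparison with its endpoints gives
$$\delta_0^\top C^j\delta_0\le8S\Lambda^{j-2q-1}\qquad(0\le j\le2q+1). \tag{8}$$
Thus $C^j\delta_0\delta_0^\top C^j$ has size $8S\Lambda^{2j-2q-1}$ for $0\le j\le q$. By (5) and (7),
$$\mathbb E\langle\delta_0,v_q-C^qv_0\rangle^2\le8S\sum_{t<q}\rho_t\le152\gamma S. \tag{9}$$

Let $z_0=C^q\delta_0$. Then $z_0^\top Cz_0=S$, and $\|z_0\|^2\le8S/\Lambda$ by (8). Given the first $n$ pairs, $\langle z_0,v_0\rangle$ is a centered Gaussian with variance
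$$\hat S=\frac1n\sum_i\langle X_i,z_0\rangle^2\ge\frac12\cdot\frac1n\sum_i\langle\delta_i,z_0\rangle^2-\frac1n\sum_i\langle\xi_i,z_0\rangle^2 .$$
The first average has mean $S$ and variance at most $2\|z_0\|^2S/n\le16\gamma S^2$. The second has mean at most $8\gamma S$. Hence $\hat S\ge S/4$ except with probability $O(\gamma)$. It follows that $|\langle z_0,v_0\rangle|\ge\sqrt S/20$ except with probability $0.08+O(\gamma)$.

Now apply Markov's inequality to (7) and (9). Except with probability $0.08+O(\gamma J)$,
$$|\langle\delta_0,v_q\rangle|\ge\sqrt S/40\quad\text{and}\quad\tau\|v_q\|\le\sqrt S/160.$$
On this event the two task means differ by at least $4\tau$ along $w$. One of them is at least $2\tau$ from $c$, and Lemma 1(c) applies. For large $K_3$, two independent clients with these tasks both pass the new test with probability at most $1/4$.

*Step 4: the potential.* We use the inequality $\operatorname{tr}(G'^{\,k})\le\operatorname{tr}(G^{k-1}G')$, valid for $0\preceq G'\preceq G$ and integers $k\ge1$ [22, Lemma 7]; see also [13, Fact 2.2]. Take $G$ and $G'$ to be the matrix $p^2C$ before and after the new test. Then
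$$\Psi'\le p^{4q+4}\,\mathbb E_{\nu\times\nu}\big[\delta^\top C^{2q+1}\delta\cdot\Pr(\text{both pass the new test})\big].$$
Note that $\mathbb E\,\delta^\top C^{2q+1}\delta=\operatorname{tr}C^{2q+2}$. Pairs that are not far contribute at most $\Psi/4$. By Step 3, far pairs contribute at most $\Psi/4$ in expectation. □

**Proof of Theorem 1.** Let $E_j$ be the event that, after $j$ tests, the screen is accurate and $p\|C\|>\lambda$. These events decrease with $j$ by Lemma 1(a). Lemma 2 applies on each of them, so $\mathbb E[\Psi_J\mathbf 1_{E_J}]\le2^{-J}$.

On $E_J$ we have $p>\lambda$, and hence $\Psi_J\ge\lambda^{4q+4}$. Therefore $\Pr(E_J)\le2^{-J}\lambda^{-4q-4}\le e^{-20\ell}$ for large $K_2$. With $O(\ell)$ reference means per test, all tests are accurate except with probability $e^{-20\ell}$. Lemma 1(b) now gives
$$\Pr\big(\text{the screen is accurate and }\|\bar\mu-\mu\|\le\varepsilon/2\big)\ge1-e^{-10\ell}. \tag{10}$$

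A passing upload has mean $\bar\mu$ and total variance at most $1+R^2$. The final average is thus within $\varepsilon/2$ of $\bar\mu$ with probability at least $0.99$. Building the screen costs $2nJ(q+1)=O(\ell^7(1+d/B^2)/\lambda^2)$ uploads, because $\sigma^2=O(J/B)$. □

**Proof of Theorem 2.** Let $\varepsilon'=\varepsilon/K_4$ and run $T=\lceil\varepsilon'^{-2}\rceil$ steps. At each model, build a new screen for accuracy $\varepsilon'$. For the analysis, replace the gradient estimate by the exact gradient whenever the event in (10) fails. This changes the run with probability at most $0.01$.

For (a), average $\lceil1+R^2\rceil$ passing uploads per step. The estimate has bias at most $\varepsilon'/2$ and second moment at most 2. Projected SGD with step size $T^{-1/2}$ has expected excess loss $O(T^{-1/2}+\varepsilon')$ at its average iterate.

For (b), use `Aggregate` at accuracy $\varepsilon'$, whose mean squared error is at most $\varepsilon'^2$. Smoothness gives
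$$f(\mathbf x-\hat\mu)\le f(\mathbf x)-\tfrac12\|\nabla f(\mathbf x)\|^2+\tfrac12\|\hat\mu-\nabla f(\mathbf x)\|^2.$$
With unit step size, a uniformly random iterate therefore has $\mathbb E\|\nabla f\|^2\le3\varepsilon'^2$. Markov's inequality finishes both parts. □

### D. Extension: The Optimal Number of Uploads

With unlimited server computation, the factor $1/\alpha^2$ improves to $1/\alpha$, and smaller local datasets suffice.

**Theorem 3.** *Assume (A1), (A2) and $B\ge K\ell^4/\varepsilon^2$. There is a protocol, using exhaustive search at the server, that solves aggregation with*
$$\Phi=O\Big(\frac d{B\varepsilon^2}\Big)+\tilde O\Big(\frac{1+d/B^2}{\alpha\varepsilon^4}\Big).$$
*It examines $O(\Phi/\alpha)$ clients and uses $\tilde O(B^2/\alpha)$ reference samples.*

We take $\lambda=10^{-5}\varepsilon^2$ and $k=\lceil K(\varepsilon^{-2}+\tau^2(1+R^2)\varepsilon^{-4})\rceil$. We add a second procedure, which again uses only passing clients.

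*Procedure* `Search`

1. Collect $n_1=\lceil Kk/\alpha\rceil$ uploads, and $k$ more with average $\bar u$. For each $k$-subset $I$ of the first group, form a *candidate* $w_I$: the unit vector along $\frac1k\sum_{i\in I}u_i-\bar u$.
2. Collect a *panel* of $n_2=\lceil Kk\ln(n_1)/\alpha\rceil$ new clients. Each uploads $r=\lceil8\ln(200/\alpha)\rceil$ of its spare vectors, at a cost of $r$ uploads. The *score* $s_i(w)$ of member $i$ is the median of their inner products with $w$.
3. Call two candidates *distinct* if their scores differ by more than $5\sigma$ on more than $\alpha n_2/10$ members. Choose a maximal set $\mathcal N$ of pairwise distinct candidates. If $\ln|\mathcal N|>K/(\alpha\sigma^2)$, return no test.
4. Using $O(1/(\alpha\sigma^2)+\ell)$ fresh groups of $b$ reference samples, compute $c(w)$ for every $w\in\mathcal N$.
5. Return any $(w,c(w))$ such that $|s_i(w)-c(w)|>3\tau$ for at least $3/4$ of the panel. If there is none, return no test.

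By a union bound over $\mathcal N$, all values in step 4 are accurate except with probability $e^{-20\ell}/J$.

**Lemma 3.** *Suppose that the screen is accurate, $\|C\|<\lambda$, and $\Delta:=\|\mu-\bar\mu\|>\varepsilon/2$. With probability at least $1/2$,* `Search` *returns a test that halves $p$.*

*Proof.* Let $\mu_i$ be the task mean of panel member $i$. Call a score *correct* if $|s_i(w)-\langle\mu_i,w\rangle|\le2\sigma$. For fixed $w$, a score is incorrect with probability at most $\alpha/200$.

There are at most $n_1^k$ candidates, and they are independent of the panel. The Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities show that, with probability at least $0.99$, all of the following hold.

- At least $\alpha n_2/4$ members are relevant.
- Every candidate has at most $\alpha n_2/100$ incorrect scores.
- For every candidate $w$ and every interval, the fraction of the numbers $\langle\mu_i,w\rangle$ in that interval is within $0.05$ of its $\nu$-probability.

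We assume these events and the accuracy of step 4.

*The set $\mathcal N$ is small.* Let $M=\frac1{n_2}\sum_i\mu_i\mu_i^\top$. Distinct candidates satisfy $|\langle\mu_i,w-w'\rangle|>\sigma$ for at least $0.08\alpha n_2$ members. Hence $\|M^{1/2}(w-w')\|^2\ge0.08\alpha\sigma^2$. The image of the unit ball under $M^{1/2}$ has Gaussian width at most $\sqrt{\operatorname{tr}M}\le1$. By Sudakov's inequality [23], an $\eta$-separated subset of a set of width at most 1 has log-cardinality $O(\eta^{-2})$. So step 3 does not stop the procedure.

*Any returned test halves $p$.* At least $74\%$ of the panel has $|\langle\mu_i,w\rangle-c(w)|>2\tau$, so the same holds for $69\%$ of $\nu$. By Lemma 1(c), the fraction that survives is at most $0.31+0.04<1/2$.

*Some candidate is good.* With probability at least $0.99$, the first group contains $k$ relevant clients. Let $I$ consist of the first $k$ of them, and let $v=\frac1k\sum_{i\in I}u_i-\bar u$. Write $v=\bar v+e$, where $\bar v=\mathbb Ev$. Then $\|\bar v-(\mu-\bar\mu)\|\le\sigma$, and
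$$\mathbb E\,ee^\top\preceq(C+3\sigma^2I)/k\preceq(2\lambda/k)I,\qquad\mathbb E\|e\|^2\le2(1+R^2)/k.$$
By the choice of $k$ and Markov's inequality, with probability at least $0.99$,
$$|\langle e,\mu-\bar\mu\rangle|\le\Delta^2/10,\qquad e^\top Ce\le\lambda\Delta^2,\qquad\tau\|e\|\le\Delta^2/100.$$
By (2), $5\sigma\le\tau\le\sqrt\lambda\le\Delta/150$. Consequently
$$\langle\mu-\bar\mu,v\rangle\ge0.8\Delta^2,\qquad v^\top Cv\le10\lambda\Delta^2\le4\cdot10^{-4}\Delta^4,\qquad\tau\|v\|\le\Delta^2/20.$$
Chebyshev's inequality gives $|\langle\mu_P-\bar\mu,v\rangle|\le0.3\Delta^2$ for $99\%$ of $\nu$. These tasks satisfy $|\langle\mu_P-\mu,w_I\rangle|\ge10\tau$. Hence $|s_i(w_I)-\langle\mu,w_I\rangle|\ge10\tau-2\sigma$ for at least $93\%$ of the panel.

*Its representative is also good.* By maximality, some $w\in\mathcal N$ is not distinct from $w_I$. Since $\frac14>\frac1{10}+\frac2{100}$, some relevant member has correct scores for both candidates that differ by at most $5\sigma$. This implies $|\langle\mu,w-w_I\rangle|\le11\sigma$. For at least $83\%$ of the panel, we obtain
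$$|s_i(w)-c(w)|\ge10\tau-20\sigma>3\tau .$$
So step 5 returns a test. □

**Proof of Theorem 3.** Run $J/2$ stages. In each stage, call `Direction` and `Search` on the current screen, and append the resulting tests. All tests are accurate with probability at least $0.99$.

Call a stage *bad* if it starts with an accurate screen and $\|\bar\mu-\mu\|>\varepsilon/2$. Say that a stage *makes progress* if it halves $p$, or if it starts with $\|C\|\ge\lambda$ and ends with $\Psi'\le\frac34\Psi$. By Lemmas 2 and 3 and Markov's inequality, a bad stage makes progress with conditional probability at least $1/3$.

For an accurate screen, $p\ge\alpha/2$. If also $\|C\|\ge\lambda$, then $\Psi\ge(\alpha^2\lambda/4)^{2q+2}$. Both $p$ and $\Psi$ are nonincreasing, so at most $O(q\ell)$ bad stages make progress. The expected number of bad stages is therefore $O(q\ell)$.

Choose one of the $J/2=K_2q\ell$ stages uniformly at random. For large $K_2$, it is bad with probability at most $0.01$. Use its starting screen for the final average of `Aggregate`.

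The calls to `Direction` cost $\tilde O((1+d/B^2)/\varepsilon^4)$ uploads in total. The calls to `Search` cost $\tilde O(k/\alpha)$, and $k=\tilde O((1+d/B^2)/\varepsilon^4)$. □

## V. Evaluation

Our evaluation is analytical. We prove lower bounds for all protocols and compare them with the guarantees above.

### A. Lower Bounds

**Theorem 4.** *Consider a protocol that examines at most $D$ clients, makes at most $\Phi$ uploads, and solves aggregation on all instances satisfying (A1) and (A2). Put $\Gamma=B\varepsilon^2$, $L=\ln D$ and $F=d/(36\Gamma L)$. Assume*
$$2\le L\le\Gamma,\qquad KL\Gamma^2\le d,\qquad n_0\varepsilon^2\le F/K.$$
*Then:*

*(a) $\Phi=\Omega(d/\Gamma)$.*

*(b) $\Phi=\Omega(d/(\alpha\Gamma^2L))$.*

*(c) If all upload rules are chosen, even adaptively, from a fixed family of at most $e^{F/2}$ rules, then $\Phi=\Omega(d/(\alpha\Gamma))$.*

*The same bounds hold for convex training.*

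Part (c) covers server-side methods, for which every examined client uploads. It also covers thresholds on the norm of the update that are specified with $O(\log d)$ bits.

**The instance.** Take $h(\mathbf x;z)=\langle z,\mathbf x\rangle$ on the unit ball. The target $N(\mu,I/2)$ has probability $\alpha$, and all other clients have task $N(0,I/2)$. Draw $\mu\sim N(0,9\varepsilon^2I/d)$, conditioned on $2\varepsilon\le\|\mu\|\le4\varepsilon$. This event has probability at least $1/2$, and it ensures (A1). In this instance the target loss and the average loss over all clients have the same minimizer.

A client's sample mean, multiplied by $\sqrt{2B}$, is a sufficient statistic $g$. Its law is $N(m,I)$ for the target task and $N(0,I)$ otherwise, where $m=\sqrt{2B}\mu$ and $\|m\|^2\le32\Gamma$. For a given rule, let $\pi_m$ and $\pi_0$ be the upload probabilities under these two laws. Call the rule *blind* for $m$ if
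$$\pi_m\le150\tilde\pi,\qquad\tilde\pi:=\pi_0+e^{-L}.$$

**Lemma 4.** *Any fixed rule is blind except with probability $2e^{-F}$ over $\mu$.*

*Proof.* Removing the conditioning costs a factor of 2, so let $m\sim N(0,s^2I)$ with $s^2=18\Gamma/d$. Our assumptions give $Ls^2\le1/2$ and $dLs^4\le1$. The density ratio $\omega$ of $N(0,(1+s^2)I)$ to $N(0,I)$ satisfies
$$\mathbb E_0\,\omega^L=\big[(1+s^2)^{L-1}(1-(L-1)s^2)\big]^{-d/2}\le e^{dL^2s^4}\le e^L .$$
Hölder's inequality gives $\mathbb E\pi_m\le e\,\pi_0^{1-1/L}\le e^2\tilde\pi$. So $\pi_m\le15\tilde\pi$ with probability at least $1/2$. We may assume $15\tilde\pi<1/2$ and $\pi_0>0$, since otherwise the claim is trivial.

Let $\mathsf N$ be the standard normal distribution function, and let $t=\mathsf N^{-1}(15\tilde\pi)\in[-\sqrt{2L},0]$. By the Neyman–Pearson lemma, $m\mapsto\mathsf N^{-1}(\pi_m)$ is 1-Lipschitz. Gaussian concentration about the median gives $\pi_m\le\mathsf N(t+L^{-1/2})$, except with probability $e^{-1/(2Ls^2)}=e^{-F}$. Finally, $(\ln\mathsf N)'(x)\le1+\max(0,-x)$, so $\mathsf N(t+L^{-1/2})\le10\,\mathsf N(t)$. □

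**Proof of Theorem 4.** Let $\mathbb P$ be the joint law of $\mu$ and the transcript. Let $\mathbb Q$ use the same prior but draw all data, including the reference sample, from $N(0,I/2)$. Data processing gives, for every event $A$,
$$\mathbb P(A)\ln(1/\mathbb Q(A))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2. \tag{11}$$
In either problem, a successful output has absolute cosine at least $1/2$ with $\mu$. Under $\mathbb Q$ the output is independent of $\mu$, so success has probability at most $2e^{-d/8}$. The reference sample contributes $n_0\|\mu\|^2\le16F/K$ to the divergence.

*Information from one client.* We claim that a client with the target task contributes $O(\Gamma)(\pi_m+\pi_0+e^{-L})$. If $\pi_0>1/2$, this follows from the divergence $\|m\|^2/2$ of its entire dataset. Otherwise, silence contributes at most $-\ln(1-\pi_0)\le2\pi_0$. The log-likelihood ratio of the data is $\|m\|^2/2+\|m\|Z$, where $Z\sim N(0,1)$. Splitting at $Z=\sqrt{2L}$ bounds the contribution of an upload by
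$$\pi_m\big(\|m\|^2/2+\|m\|\sqrt{2L}\big)+\|m\|e^{-L}.$$
Since $L\le\Gamma$, the claim follows.

By convexity, a client from the mixture contributes at most $\alpha$ times as much. Its upload probability is $\pi=\alpha\pi_m+(1-\alpha)\pi_0$. Its contribution is therefore
$$O(\Gamma)(\pi+e^{-L})\ \text{ for any rule},\qquad O(\alpha\Gamma)(\pi+e^{-L})\ \text{ for a blind rule}. \tag{12}$$
Summed over clients, $\pi+e^{-L}$ has expectation at most $\Phi+1$.

*Part (a).* The chain rule, (11) and (12) give $O(\Gamma)(\Phi+1)+16F/K=\Omega(d)$.

*Part (b).* Given $\mu$, stop the transcript just before the first non-blind rule is applied. The stopped laws have divergence at most
$$O(\alpha\Gamma)(\Phi+1)+16F/K. \tag{13}$$
Let $A$ be the event that the protocol is stopped or succeeds. Then $\mathbb P(A)\ge0.9$. Under $\mathbb Q$, all rules are independent of $\mu$. Since $F\ge K\Gamma/36\ge KL/36$, Lemma 4 gives
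$$\mathbb Q(A)\le2De^{-F}+2e^{-d/8}\le e^{-F/2}.$$
By (11), the quantity (13) is $\Omega(F)$. Hence $\Phi=\Omega(F/(\alpha\Gamma))$.

*Part (c).* By Lemma 4, every rule in the family is blind except with probability $2e^{-F/2}\le0.1$. Under $\mathbb P$, the protocol thus succeeds without being stopped with probability at least $0.8$. Applying (11) to this event shows that (13) is $\Omega(d)$. □

### B. Summary of the Saving

**Corollary 5.** *Let $d$ be sufficiently large, $\max(B,1/\alpha,1/\varepsilon)\le d^{1/10}$, and $\Gamma\ge K\ell^4$. Allow $d^2$ examined clients and $\sqrt d$ reference samples. Under (A1) and (A2), the minimax number of uploads for aggregation is*
$$\tilde\Theta\Big(\frac d\Gamma+\frac d{\alpha\Gamma^2}\Big).$$
*If $\Gamma\ge\ell^7/\alpha^2$, it is $\Theta(d/\Gamma)$ and Algorithm 1 attains it. If $\Gamma\ge\ell^7/(\alpha\varepsilon)^2$, the minimax number for convex training is also $\Theta(d/\Gamma)$.*

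*Proof.* In this range $d\ge B^2$, our protocols fit the stated budgets, and the hypotheses of Theorem 4 hold. Combine Theorems 1–4. □

TABLE I: Uploads for aggregation under the conditions of Corollary 5.

| Method | Uploads |
|---|---|
| Any server-side method or norm threshold | $\Omega(d/(\alpha\Gamma))$ |
| FSFL, for $\Gamma\ge K\ell^4/\alpha$ | $O(d/\Gamma)+\tilde O(d/(\alpha^2\Gamma^2))$ |
| FSFL with exhaustive search | $O(d/\Gamma)+\tilde O(d/(\alpha\Gamma^2))$ |
| Any protocol | $\Omega(d/\Gamma+d/(\alpha\Gamma^2\log d))$ |

The efficient saving can be polynomial in the model size. For constant $\varepsilon$, $B=d^{0.4}$ and $\alpha=d^{-0.19}$, Theorem 1 gives $O(d^{0.6})$ uploads. With the same budgets, Theorem 4(c) requires $\Omega(d^{0.79})$ from every server-side method.

## VI. Conclusion

For a population of arbitrary tasks with bounded gradient moments, we have determined the upload cost of aggregation up to logarithmic factors, in the parameter range of Corollary 5. The result supports the premise of CMFL: directional feedback lets irrelevant clients withhold their updates, and magnitude tests cannot achieve the same saving.

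Our guarantees concern the inner-product test (1), rather than CMFL's sign test. They require a reference sample and clients that follow the protocol. The lower bounds assume that each client is examined once. It remains open whether an efficient protocol can remove the cost of irrelevant clients when $\Gamma$ lies between $1/\alpha$ and $1/\alpha^2$.
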